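# From Robust Adversarial to Risk-Sensitive RL: A Dimension-Free Reduction for Lipschitz Systems with Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive reinforcement learning (RSRL) with exponential utility is a game against an adversary who may replace the whole transition law. Robust adversarial reinforcement learning (RARL) uses a much weaker adversary, who adds a vector to the state without seeing the noise. The two give the same policy in the linear-quadratic Gaussian case. We relate them for nonlinear systems.

Suppose the dynamics is $M$-Lipschitz in the state, the cost is $L$-Lipschitz, and the additive noise satisfies Talagrand's transport inequality. Given a risk parameter $\beta$, solve RARL with adversary strength $\alpha>M^2\beta$, then act greedily for the critic with the adversary switched off. In every dimension and at every horizon, the risk-sensitive cost per step of this policy exceeds the game value by at most $L^2/(2(1/\beta-M^2/\alpha))$. For $\alpha\ge\beta$, the threshold and the error are exact over this class of noise laws. The equilibrium actor has no such guarantee.

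For linear dynamics, nonnegative convex costs and Gaussian noise, doubling the covariance in the game removes the error term. Finally, for known, bounded, nonexpansive dynamics, known nonnegative Lipschitz costs, and unknown log-concave noise with condition number $\kappa$, we find a statistical threshold. Competing with the optimum at risk parameter $\kappa'\beta$, up to $O(\beta L^2)$ per step, takes polynomially many samples if $\kappa'>\kappa$ and $e^{\Omega(\beta^2)}$ samples if $\kappa'<\kappa$.

## 1 Introduction

Exponential utility makes an agent pay attention to rare, expensive trajectories. The same feature makes it hard to learn, since those trajectories seldom appear in the data. Adversarial training (Pinto et al., 2017) offers a way around this difficulty: an opponent pushes the system toward bad outcomes, and both players optimize ordinary expectations.

Zhang, Yang and Wang (2021) build an actor-critic method for RSRL on this idea. They begin with the exact dual game, in which the adversary selects any next-state distribution and pays a Kullback–Leibler (KL) penalty. They then restrict the adversary to shifting the mean of the Gaussian noise. This restriction turns RSRL into RARL and lets the game be sampled by adding a vector to the output of the original system. In their linear-quadratic (LQ) setting it preserves the optimal policy (Jacobson, 1973). Whether their approach extends to general systems therefore depends on one question: how much does the restriction lose outside the LQ setting?

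A single step suggests that it can lose everything. In high dimension, a KL adversary can change the norm of a Gaussian vector by a constant at constant cost. A shift of constant cost leaves the norm almost unchanged.

Over many steps, however, the shift adversary can catch up. Once it has seen the state, it can reproduce the effect that any displacement of that state would have had on the next state. This delay costs a factor $M^2$ in energy and misses only one stage cost. The observation leads to a short argument with optimal constants.

**Main Contribution.** We prove four results.

1. For Lipschitz dynamics and noise satisfying a transport inequality, every valid RARL critic yields a policy with a certified risk-sensitive cost (Theorem 4.1). No convexity, stability or mixing is assumed. For Lipschitz costs and $\alpha\ge\beta$, the constants are exact over this noise class (Theorem 4.3).
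2. The policy must be read from the critic. The equilibrium actor can violate the guarantee by an arbitrarily large amount, even with Gaussian noise and $M=L=1$ (Theorem 4.4).
3. For linear dynamics, nonnegative convex costs and Gaussian noise, the risk-sensitive value lies between the values of the shift game for the true covariance and for twice that covariance (Theorem 4.5).
4. When only the noise law is unknown and it is log-concave and well conditioned, the reduction inflates the risk parameter by the smallest factor compatible with subexponential sample size, up to an arbitrarily small margin (Theorem 4.6, for bounded nonexpansive dynamics).

**Related Work.** In continuous time, drift perturbations represent exponential utility exactly (Fleming and McEneaney, 1995; Boué and Dupuis, 1998). In discrete time, exact representations use adversaries that change the whole kernel (Dai Pra et al., 1996; Zhang, Hu and Li, 2023). Additive disturbances emerge in the small-noise limit (Campi and James, 1996). The closest nonasymptotic work is Moehle (2021), who gives a heuristic policy and a lower bound on the optimal risk for linear dynamics with convex costs. We obtain upper bounds, and policies that attain them, at a fixed noise level.

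In one step, restricting to shifts is the naive mean-field approximation. Eldan (2018) controls its error by a Gaussian width, which may grow with the dimension. For contractive chains, the transport inequalities of Djellout et al. (2004) bound the distance to the risk-neutral cost by $\beta L^2/(2(1-M)^2)$. Our distance to the game value at $\alpha=\beta$ is smaller by the factor $(1-M)/(1+M)$, and a stronger adversary keeps it finite for $M\ge1$.

Our proof uses the dual form of Talagrand's (1996) inequality due to Bobkov and Götze (1999). It passes implicitly through a Wasserstein adversary of the kind studied by Yang (2021). Moving a displacement to a later step is related to shifted composition (Altschuler and Chewi, 2023). The convex case follows the stochastic-control approach to Gaussian inequalities; see Lehec (2013). For the exponential dependence on the risk parameter in tabular RSRL, see Fei et al. (2020) and Bahrami et al. (2026).

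**Notation.** We write $|\cdot|$ for the Euclidean norm and $x=(x^1,x^\perp)$ to separate the first coordinate. The letter $G$ denotes a standard Gaussian vector, and $\mathrm{clip}_R$ is the projection onto $[-R,R]$. For noise $w\sim\mu$, let
$$Pf(z)=\mathbb Ef(z+w),\qquad \rho_\beta f(z)=\beta^{-1}\log\mathbb Ee^{\beta f(z+w)} .$$

## 2 Background

### 2.1 RSRL and RARL

**RSRL.** From a fixed $x_0\in\mathbb R^d$, the state evolves as
$$x_{t+1}=F_t(x_t,u_t)+w_t,\qquad 0\le t<T,$$
where $u_t\in\mathcal U_t$ and the $w_t$ are independent with law $\mu$. For $\beta>0$, the risk-sensitive cost per step of a policy $\pi$ is
$$\Lambda_\beta(\pi)=\frac1{\beta T}\log\mathbb E^\pi\exp\Big(\beta\sum_{t<T}c_t(x_t,u_t)\Big).$$
Let $\Lambda^*_\beta$ be its infimum over randomized, history-dependent policies. The ergodic cost of $\pi$ is $\limsup_{T\to\infty}\Lambda_\beta(\pi)$.

**RARL.** An adversary of *strength* $\alpha>0$ sees $(x_t,u_t)$, but not $w_t$. It adds $v_t$ to the next state and pays $|v_t|^2/(2\alpha)$. The Bellman operator of this game is
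$$(\mathcal G^c_tU)(x)=\inf_u\sup_v\Big\{c_t(x,u)-\frac{|v|^2}{2\alpha}+PU\big(F_t(x,u)+v\big)\Big\}.\tag{2.1}$$
Set $U^*_T=0$ and $U_t^*=\mathcal G^c_tU^*_{t+1}$. The game value per step is $J_\alpha=U_0^*(x_0)/T$. An *equilibrium actor* attains the infimum in this recursion at every time and state. For standard Gaussian noise, $\alpha=\beta$ gives the game of Zhang, Yang and Wang (2021), up to the normalization of the penalty.

We assume that the functions $U^*_t$ are finite whenever they are used. Action sets are Borel subsets of Euclidean spaces, and $F_t,c_t$ are Borel. Policies are universally measurable, so approximate minimizers of Borel functions can be selected (Bertsekas and Shreve, 1978, Chapter 7).

### 2.2 Lipschitz Setting

**Assumption 2.1.** Each map $F_t(\cdot,u)$ is $M$-Lipschitz.

**Assumption 2.2.** The law $\mu$ has a finite second moment, and $W_2^2(\nu,\mu)\le2D_{\rm KL}(\nu\|\mu)$ for every law $\nu$. Here $W_2$ is the quadratic Wasserstein distance.

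**Assumption 2.3.** For every $v$, the law $\mu_v$ of $w+v$ satisfies $D_{\rm KL}(\mu_v\|\mu)\le\kappa|v|^2/2$.

The inequality in Assumption 2.2 holds for densities $e^{-\psi}$ with $\psi-|x|^2/2$ convex. It also holds for the uniform law on a compact connected manifold with Ricci curvature at least one. It is preserved by products and by $1$-Lipschitz maps (Talagrand, 1996; Otto and Villani, 2000).

Let $\mathcal C_\kappa$ be the class of densities $e^{-\psi}$ for which both $\psi-|x|^2/2$ and $\kappa|x|^2/2-\psi$ are convex. These also satisfy Assumption 2.3, because $D_{\rm KL}(\mu_v\|\mu)=\mathbb E[\psi(w+v)-\psi(w)]$ and $\mathbb E\nabla\psi(w)=0$. Any nondegenerate Gaussian belongs to $\mathcal C_1$ after a linear change of coordinates. Lipschitz constants are then measured in those coordinates.

## 3 Greedy Readout of the Adversarial Critic

A *critic* is a sequence of real Borel functions $U_0,\dots,U_T$ with $U_T=0$, each integrable against every translate of $\mu$. It is *valid* for a cost $c'$ if $U_t\ge\mathcal G_t^{c'}U_{t+1}$ for all $t<T$. This inequality holds for the value functions of the game. It also holds for the worst-case value functions of any deterministic Markov actor, so the game need not be solved to optimality.

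The state-action function of a critic, always formed with the original cost, is
$$Q_t(x,u,v)=c_t(x,u)-\frac{|v|^2}{2\alpha}+PU_{t+1}\big(F_t(x,u)+v\big).$$

For $\alpha>M^2\beta$, define
$$\lambda=\frac1\beta-\frac{M^2}\alpha,\qquad c_t^+(x,u)=\sup_y\Big\{c_t(y,u)-\frac\lambda2|y-x|^2\Big\}.\tag{3.1}$$
If $c_t(\cdot,u)$ is $L$-Lipschitz, then $c_t^+\le c_t+\Delta(\beta,\alpha)$, where
$$\Delta(\beta,\alpha)=\frac{L^2}{2(1/\beta-M^2/\alpha)}.\tag{3.2}$$
We set $\Delta(\beta,\alpha)=\infty$ when $\alpha\le M^2\beta$. For a quadratic cost $x^\top Hx+q(u)$ with $2H\prec\lambda I$, passing to $c^+$ replaces $H$ by $H(I-2H/\lambda)^{-1}$.

> **Algorithm 1: RSRL from an adversarial critic**
>
> **Input:** Risk parameter $\beta$, strength $\alpha>M^2\beta$, tolerance $\varepsilon$.
>
> **Adversarial Step:** Use any RARL method to obtain a critic that is valid for $c^+$. For Lipschitz costs, use $c$ itself.
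>
> **Readout Step:** Output a Markov policy $\hat\pi$ such that, for all $t$ and $x$,
> $$Q_t(x,\hat\pi_t(x),0)\le\inf_uQ_t(x,u,0)+\varepsilon.\tag{3.3}$$

The readout uses only $Q$, so it needs no model and estimates no exponential moment. The adversary is absent from the current step in (3.3), while all its future moves remain priced into the critic.

## 4 Main Results

We begin with the guarantee for Algorithm 1.

**Theorem 4.1 (Reduction).** Suppose Assumptions 2.1 and 2.2 hold and $\alpha>M^2\beta$.

(i) If $U$ is valid for $c^+$, every policy satisfying (3.3) has
$$\Lambda_\beta(\hat\pi)\le U_0(x_0)/T+\varepsilon .$$

(ii) Suppose the system is time-invariant and $c$ is bounded below. Let $U$ be a Borel function, bounded below and integrable against translates of $\mu$, with $J+U\ge\mathcal G^{c^+}U$ for a constant $J$. Then every stationary policy satisfying (3.3) for this $U$ has ergodic cost at most $J+\varepsilon$.

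**Corollary 4.2 (Lipschitz Costs).** Suppose also that each $c_t(\cdot,u)$ is $L$-Lipschitz. If $U$ is valid for $c$, then
$$\Lambda_\beta(\hat\pi)\le U_0(x_0)/T+\Delta(\beta,\alpha)+\varepsilon .$$
In particular, $\Lambda^*_\beta\le J_\alpha+\Delta(\beta,\alpha)$. If Assumption 2.3 holds as well, then
$$J_{\beta/\kappa}\ \le\ \Lambda^*_\beta\ \le\ J_\alpha+\Delta(\beta,\alpha)\ \le\ \Lambda^*_{\kappa\alpha}+\Delta(\beta,\alpha).\tag{4.1}$$

*Proof.* Both statements are proved in §A. □

To see the scale of these bounds, take the Euler scheme with step $h<1$ for $dX=b(X,u)\,dt+dB$. Let $b$ be $K$-Lipschitz and the running cost $L_0$-Lipschitz. In the coordinates $X/\sqrt h$ we may take $M=1+Kh$ and $L=L_0h^{3/2}$. The choice $\alpha=M^2\beta/(1-h)=(1+O(h))\beta$ gives an error of $\beta L_0^2h/2$ per unit time. This holds in every dimension, whether or not the system is stable.

The next theorem shows that Corollary 4.2 cannot be improved.

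**Theorem 4.3 (Sharpness).** Fix $M\ge0$, $L>0$ and $\alpha\ge\beta>0$. Consider all dimensions, horizons and systems with $L$-Lipschitz costs that satisfy Assumptions 2.1 and 2.2. Over this class,
$$\sup\,(\Lambda^*_\beta-J_\alpha)=\Delta(\beta,\alpha).$$
If the noise is required to be standard Gaussian, the supremum lies between $\Delta(\beta/2,\alpha-\beta/2)$ and $\Delta(\beta,\alpha)$. Both lower bounds are approached by the long-run costs of time-invariant systems without control.

*Proof.* See §B.1. □

For Gaussian noise and $\alpha=\beta$, this answers the question in §1. The worst-case loss from restricting the adversary to mean shifts is finite exactly when $M<1$. In that case it lies between $\beta L^2/(4(1-M^2))$ and twice that number.

RARL ordinarily returns its actor. The guarantee above does not transfer to it.

**Theorem 4.4 (Failure of the Equilibrium Actor).** For all $\alpha,\beta,K>0$, there is a finite-horizon system with standard Gaussian noise and $M=L=1$ in which equilibrium actors exist, and each of them satisfies
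$$\Lambda_\beta(\pi)\ge\Lambda^*_\alpha+K .$$

*Proof.* See §B.2. □

In the same system, for $\alpha>\beta$, the readout of $U^*$ has cost at most $\Lambda^*_\alpha+\alpha\beta/(2(\alpha-\beta))+\varepsilon$, whatever $K$ is.

Under convexity, adding noise to the game restores a guarantee for the actor and removes $M$ and $L$ from the bound. Let $J^{(r)}_\alpha$ be the game value when the noise is $N(0,rI)$.

**Theorem 4.5 (Linear Dynamics and Convex Costs).** Let $\mu=N(0,I)$ and $F_t(x,u)=A_tx+B_tu$. Suppose the action sets are convex and the costs are nonnegative and jointly convex. Let $r,s>1$.

(i) Suppose $(r-1)(s-1)\ge1$. Let $\pi$ attain the infimum within $\varepsilon$, at every time and state, in the recursion of the game with variance $r$ and strength $s\beta$. Then $\Lambda_\beta(\pi)\le J^{(r)}_{s\beta}+\varepsilon$. In particular,
$$J_\beta\le\Lambda^*_\beta\le J^{(2)}_{2\beta}.$$

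(ii) If $\Lambda^*_\beta\le J^{(r)}_{s\beta}$ for all such systems, then $(r-1)(s-1)\ge1/9$. If moreover $r=s$, then $r\ge e/(e-1)$.

*Proof.* See §C. □

The value $J^{(2)}_{2\beta}$ belongs to the KL-penalized mean-shift game at the same risk parameter $\beta$, with the noise covariance doubled.

Our last result concerns learning. The learner knows $F_t$ and $c_t$ and observes independent samples from an unknown $\mu\in\mathcal C_\kappa$. This isolates the difficulty caused by rare events.

**Theorem 4.6 (Statistical Threshold).** Consider systems with $M\le1$, $|F_t|\le R$, and nonnegative $L$-Lipschitz costs.

(i) Let $\kappa'>\kappa$ and $\alpha=\kappa'\beta/\kappa$. Apply Algorithm 1 to the empirical game built from
$$O\Big(\frac{L^2T^3}{\varepsilon^2}\Big[d\log\Big(2+\frac{LT(R+\alpha LT)}\varepsilon\Big)+\log\frac{2T}\delta\Big]\Big)$$
samples. With probability at least $1-\delta$, its output satisfies
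$$\Lambda_\beta(\hat\pi)\le\Lambda^*_{\kappa'\beta}+\frac{\beta L^2}{2(1-\kappa/\kappa')}+\varepsilon .$$

(ii) Let $1\le\kappa'<\kappa$ and $K>0$. There is a horizon $T$ such that, for every $\beta\ge1$, some system with $d=M=L=1$ and $R=\kappa\beta T^2$ has the following property. Any learner that attains $\Lambda_\beta(\hat\pi)\le\Lambda^*_{\kappa'\beta}+K\beta$ with probability at least $2/3$ for every $\mu\in\mathcal C_\kappa$ needs at least $e^{\beta^2/2}/6$ samples.

*Proof.* See §D. □

In this class the risk-sensitive cost per step can exceed the expected cost by order $\beta L^2T^2$. The additive term in (i) is therefore of lower order for long horizons.

## 5 Conclusion

For Lipschitz systems whose additive noise satisfies a transport inequality, a shift adversary suffices to certify exponential utility. Its strength must exceed $M^2\beta$, and the policy must be read from the critic. Methods for the risk-neutral game thereby become approximation methods for RSRL.

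Two questions remain. The exact constant for Gaussian noise is only located within the interval of Theorem 4.3. We also give no computationally efficient solver for the general nonlinear game.

## A Proof of the Reduction

We use the Gibbs inequality $\log\mathbb E_\mu e^f\ge\mathbb E_\nu f-D_{\rm KL}(\nu\|\mu)$ and the following lemma of Bobkov and Götze (1999). We include its proof.

**Lemma A.1.** Suppose Assumption 2.2 holds and $U$ is integrable against translates of $\mu$. If a measurable real function $V$ satisfies $V(y)\le U(x)+|y-x|^2/(2\beta)$ for all $x,y$, then $\rho_\beta V\le PU$.

*Proof.* By monotone convergence, we may assume that $V$ is bounded above. Fix $z$, and let $\nu(dw)\propto e^{\beta V(z+w)}\mu(dw)$. Integrating the hypothesis against an optimal coupling of $\nu$ and $\mu$ gives
$$\rho_\beta V(z)=\mathbb E_\nu V(z+w)-\frac{D_{\rm KL}(\nu\|\mu)}\beta\le PU(z)+\frac{W_2^2(\nu,\mu)-2D_{\rm KL}(\nu\|\mu)}{2\beta}\le PU(z).\qquad\square$$

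For an $\ell$-Lipschitz function $f$, take $V=f$ and $U=f+\beta\ell^2/2$. Doing the same for $-f$ gives
$$\log\mathbb Ee^{\theta(f(w)-\mathbb Ef(w))}\le\theta^2\ell^2/2\qquad\text{for all }\theta\in\mathbb R.\tag{A.1}$$

**Proof of Theorem 4.1.** For (i), define $V_T=0$ and
$$V_t(x)=Q_t(x,\hat\pi_t(x),0)-\varepsilon\qquad(t<T).$$
We claim that
$$V_t(y)\le U_t(x)+\frac{|y-x|^2}{2\beta}\qquad\text{for all }t,x,y.\tag{A.2}$$

This is clear for $t=T$. For $t<T$, fix an action $u$ and let $v=F_t(y,u)-F_t(x,u)$. This shift reproduces, one step late, the displacement from $x$ to $y$, and $|v|\le M|y-x|$. By (3.3) and (3.1),
$$\begin{aligned}
V_t(y)&\le c_t(y,u)+PU_{t+1}\big(F_t(x,u)+v\big)\\
&\le c_t^+(x,u)-\frac{|v|^2}{2\alpha}+PU_{t+1}\big(F_t(x,u)+v\big)+\Big(\lambda+\frac{M^2}\alpha\Big)\frac{|y-x|^2}2 .
\end{aligned}$$
Bound the first three terms by their supremum over $v$, and then take the infimum over $u$. Since $\lambda+M^2/\alpha=1/\beta$ and $U$ is valid for $c^+$, we obtain (A.2).

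Lemma A.1 now gives $\rho_\beta V_{t+1}\le PU_{t+1}$. Hence, for $u=\hat\pi_t(x)$,
$$c_t(x,u)+\rho_\beta V_{t+1}\big(F_t(x,u)\big)\le V_t(x)+\varepsilon .\tag{A.3}$$
Thus $\exp\big(\beta[\sum_{i<t}c_i(x_i,u_i)+V_t(x_t)-t\varepsilon]\big)$ is a supermartingale under $\hat\pi$. Together with (A.2) at $y=x=x_0$, this yields
$$T\Lambda_\beta(\hat\pi)\le V_0(x_0)+T\varepsilon\le U_0(x_0)+T\varepsilon .$$

For (ii), let $V(x)=Q(x,\hat\pi(x),0)-\varepsilon$. The same argument proves (A.2) with $J+U$ in place of $U_t$, and (A.3) with right-hand side $V(x)+J+\varepsilon$. The function $V$ is bounded below, so
$$T\Lambda_\beta(\hat\pi)\le V(x_0)-\inf V+T(J+\varepsilon).$$
Divide by $T$ and let $T\to\infty$. □

**Proof of Corollary 4.2.** If $U$ is valid for $c$, then $U_t+(T-t)\Delta(\beta,\alpha)$ is valid for $c^+$ and has the same greedy policies. This proves the first claim. The functions $U_t^*$ are Lipschitz by backward induction, so they form a critic, and the second claim follows.

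For (4.1), it remains to show that $J_\alpha\le\Lambda^*_{\kappa\alpha}$ for every $\alpha>0$. The Gibbs inequality with $\nu=\mu_v$ and Assumption 2.3 give
$$\rho_{\kappa\alpha}U^*_{t+1}(z)\ge\sup_v\Big\{PU^*_{t+1}(z+v)-\frac{|v|^2}{2\alpha}\Big\}.$$
Therefore $c_t(x,u)+\rho_{\kappa\alpha}U^*_{t+1}(F_t(x,u))\ge U_t^*(x)$ for every action $u$. Iterating conditional expectations under an arbitrary policy gives $T\Lambda_{\kappa\alpha}(\pi)\ge U^*_0(x_0)$. □

## B Proof of the Lower Bounds

Both constructions use the insensitivity of a norm to shifts. If $\xi$ is rotation invariant, conditioning on $|\xi|$ and applying Jensen's inequality gives
$$\mathbb E|\xi+v|\le\mathbb E\sqrt{|\xi|^2+|v|^2}\le\mathbb E|\xi|+\frac{|v|^2}2\,\mathbb E|\xi|^{-1}.\tag{B.1}$$

For $G\sim N(0,I_n)$ with $n\ge3$, we have $\mathbb E|G|^{-1}\le(n-2)^{-1/2}$. By the central limit theorem, $|G|-\mathbb E|G|$ converges in law to $N(0,1/2)$. The bound (A.1) supplies uniform integrability, so
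$$\lim_{n\to\infty}\log\mathbb Ee^{\theta(|G|-\mathbb E|G|)}=\theta^2/4 .\tag{B.2}$$

### B.1 Proof of Theorem 4.3

The upper bounds follow from Corollary 4.2.

**The system.** Let $w=(g,\xi)\in\mathbb R\times\mathbb R^n$, where $g\sim N(0,1)$ and $\xi$ is independent of $g$ and rotation invariant. Fix $\gamma\in[0,1]$ with $M\gamma<1$, and define
$$\phi(x)=\gamma x^1+\sqrt{1-\gamma^2}\,\big(|x^\perp|-\mathbb E|\xi|\big),\qquad F(x)=(M\phi(x),0),\qquad c(x)=L\phi(x).$$
The function $\phi$ is $1$-Lipschitz, so $F$ and $c$ have the required constants.

Without an adversary, $\phi(x_{t+1})=M\gamma\phi(x_t)+\phi(w_t)$. Let $p_T=0$ and $p_t=L+M\gamma p_{t+1}$. As $T-t$ grows, $p_t$ increases to $p=L/(1-M\gamma)$. The total cost equals $p_0\phi(x_0)+\sum_{t<T}p_{t+1}\phi(w_t)$. Hence
$$\lim_{T\to\infty}\Lambda^*_\beta=\beta^{-1}\log\mathbb Ee^{\beta p\phi(w)} .$$

Suppose that $p\,\mathbb E|\xi|^{-1}\le1/\alpha$. By backward induction, $U_t^*$ is $p_t\phi$ plus a constant. Indeed, (B.1) shows that $v^\perp=0$ is optimal at each step, and optimizing $v^1$ contributes $\alpha\gamma^2p_{t+1}^2/2$. Thus
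$$\lim_{T\to\infty}J_\alpha=\alpha\gamma^2p^2/2 .$$

**General noise.** Take $\xi=(2R+\mathrm{clip}_R(g'))\,\omega$. Here $g'\sim N(0,1)$ and $\omega$ is an independent uniform unit vector in $\mathbb R^n$, with $n\ge9R^2+2$. The sphere of radius $3R$ then has Ricci curvature at least one. For unit vectors $\omega,\omega'$,
$$|a\omega-a'\omega'|^2=(a-a')^2+aa'|\omega-\omega'|^2 .$$
So $w$ is a $1$-Lipschitz function of $(g,g',3R\omega)$, and Assumption 2.2 holds.

Moreover, $\mathbb E|\xi|^{-1}\le1/R$. As $R\to\infty$, the moment generating function of $\phi(w)$ tends to that of $N(0,1)$. The long-run gap therefore tends to
$$\frac{L^2(\beta-\alpha\gamma^2)}{2(1-M\gamma)^2}.\tag{B.3}$$

- If $\alpha>M^2\beta$, choose $\gamma=M\beta/\alpha$. Then $M\gamma<1$, and $\gamma\le1$ because $\alpha\ge\max\{1,M^2\}\beta$. Expression (B.3) equals $\Delta(\beta,\alpha)$.
- If $\beta\le\alpha\le M^2\beta$, then $M\ge1$. Expression (B.3) is at least $\beta L^2(1+M\gamma)/(2(1-M\gamma))$, which diverges as $\gamma\uparrow1/M$.

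**Gaussian noise.** Take $\xi\sim N(0,I_n)$ and let $n\to\infty$. By (B.2), the long-run gap tends to $p^2[\beta(1+\gamma^2)/2-\alpha\gamma^2]/2$. This is (B.3) with $(\beta,\alpha)$ replaced by $(\beta/2,\alpha-\beta/2)$. Since $\alpha-\beta/2\ge\beta/2$, the same optimization applies. □

### B.2 Proof of Theorem 4.4

Let $N$ be even, and put $T=N+2$ and $p=N/4$.

**The last $N$ steps.** For $t\ge2$ there is one action, with $F_t(x)=(x^1,0)$ and $c_t(x)=(x^1)_+$. Define
$$\varphi(z)=\sup_v\Big\{PU_2^*\big((z,0)+v\big)-\frac{|v|^2}{2\alpha}\Big\}.$$
This is the adversary's penalized value for the cost $\sum_{i=1}^N(z_i)_+$, where $z_i=z+\sum_{j=1}^i(v_j^1+w_j^1)$.

Let $\varphi_0$ be the same value without noise. Jensen's inequality for deterministic shifts gives $\varphi\ge\varphi_0$. The noise changes the cost by at most $\sum_i|w_1^1+\dots+w_i^1|$, so $\varphi\le\varphi_0+N^{3/2}$.

Write the cost as $\max_I\sum_{i\in I}z_i$ over subsets $I\subseteq\{1,\dots,N\}$, and let $n_j(I)=\#\{i\in I:i\ge j\}$. Maximizing over the shifts gives
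$$\varphi_0(z)=\max_I\Big\{|I|z+\frac\alpha2\sum_jn_j(I)^2\Big\}=\max_{0\le k\le N}\Big\{kz+\frac\alpha2s_k\Big\},\qquad s_k=\sum_{i=1}^N\min(i,k)^2 .\tag{B.4}$$
The second equality holds because, among sets of size $k$, the last $k$ indices maximize every $n_j$.

Set $\bar z=-(\alpha/2)\max_{k\ge1}s_k/k$, so that $\varphi_0(\bar z)=0$. The ratio
$$s_k/k=k(N-k)+(k+1)(2k+1)/6$$
increases on $k\le N/2$, so its maximizer is at least $N/2=2p$. Hence $\varphi_0(z)\ge2p(z-\bar z)_+$, and
$$\varphi(z)-p(z-\bar z)\ge p|z-\bar z| .$$
The left-hand side is continuous and is at most $N^{3/2}$ at $\bar z$. It therefore attains its minimum $m$, and every minimizer satisfies
$$p|z-\bar z|\le N^{3/2}.\tag{B.5}$$

**The first two steps.** Let $y(x)=\min\{|x|-\mathbb E|G|,\,D\}$, where $G\sim N(0,I_d)$. At time $1$ the action is $u\in\mathbb R$, with
$$F_1(x,u)=(y(x)-u,0),\qquad c_1(x,u)=p(u+\bar z).$$
At time $0$ there are two actions:

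- *Enter* has $F_0=0$ and cost $0$.
- *Avoid* has $F_0=(R,0)$ and cost $2-pD$.

All dynamics and costs are $1$-Lipschitz in the state. Using (B.2), choose $d$, then $D$, then $R$, so large that
$$p\,\mathbb E|G|^{-1}\le\frac1\alpha,\qquad \frac1\beta\log\mathbb Ee^{\beta p\,y(G)}\ge\frac{\beta p^2}5,\qquad p\,\mathbb E\,y\big((R,0)+G\big)\ge pD-1 .$$

**The equilibrium actor.** Substituting $z=y(x)-u$ shows that $U_1^*(x)=p\,y(x)+m$ and that the infimum is attained. By (B.5), an equilibrium actor pays at least $p\,y(x_1)-N^{3/2}$ at time $1$.

By (B.1), the game value of *Enter* is at most $m$. The game value of *Avoid* is at least $m+1$. So every equilibrium actor enters. The later costs are nonnegative, and therefore
$$T\Lambda_\beta(\pi)\ge\beta N^2/80-N^{3/2}.$$

**The benchmark.** Choose *Avoid*, and then $u=y(x_1)-\bar z$. The first two costs sum to at most $2$. By (B.4), the remaining costs satisfy
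$$\mathbb Ee^{\alpha\sum_i(z_i)_+}\le\sum_I\mathbb Ee^{\alpha\sum_{i\in I}z_i}\le2^Ne^{\alpha\varphi_0(\bar z)}=2^N .$$
Thus $T\Lambda^*_\alpha\le2+N/\alpha$. It follows that $\Lambda_\beta(\pi)-\Lambda^*_\alpha\to\infty$ as $N\to\infty$. □

## C Proof for the Convex Setting

The main ingredient is the following dimension-free inequality.

**Lemma C.1.** Let $f:\mathbb R^d\to[0,\infty)$ be convex, and let $r,s>1$ satisfy $1/r+1/s\le1$. Then
$$\log\mathbb Ee^{f(G)}\le\sup_v\Big\{\mathbb Ef(v+\sqrt r\,G)-\frac{|v|^2}{2s}\Big\}.\tag{C.1}$$

*Proof.* By monotone convergence, it suffices to treat a nonnegative maximum of finitely many affine functions. Let $\mathcal A$ be the right-hand side of (C.1), which is then finite.

Let $B$ be a Brownian motion in $\mathbb R^d$ with filtration $(\mathcal F_t)$. Boué and Dupuis (1998) prove that, for bounded measurable $f$,
$$\log\mathbb Ee^{f(B_1)}=\sup_b\mathbb E\Big[f\Big(B_1+\int_0^1b_t\,dt\Big)-\frac12\int_0^1|b_t|^2dt\Big],$$
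where $b$ ranges over square-integrable progressively measurable drifts. Truncation from above extends the inequality "$\le$" to our $f$. So fix $b$ and put $X=B_1+\int_0^1b_t\,dt$. We must bound the expectation above by $\mathcal A$.

Let $W$ be the slope of the first affine piece active at $X$, and let $\zeta=\mathbb E[f(X)-W\cdot X]$. For every integrable random vector $Z$,
$$\mathbb Ef(Z)\ge\zeta+\mathbb E[W\cdot Z].\tag{C.2}$$
Set $m_t=\mathbb E[W\mid\mathcal F_t]$ and $a(t)=\mathbb E|m_t|^2$. By the Riesz representation theorem, there is $g\in L^2[0,1]$ such that
$$\mathbb E\Big[W\cdot\int_0^1\chi\,dB\Big]=\int_0^1\chi g$$
for every deterministic scalar $\chi\in L^2[0,1]$. Since $m_t\cdot b_t-|b_t|^2/2\le|m_t|^2/2$,
$$\mathbb Ef(X)-\frac12\mathbb E\int_0^1|b_t|^2dt\le\zeta+\int_0^1g+\frac12\int_0^1a .\tag{C.3}$$

We now build a shift adversary from each time $t<1$. Let $h(t)=(\int_t^1g^2)^{1/2}$. Choose a unit vector $\chi\in L^2[0,1]$ supported on $[t,1]$ with $\int\chi g=h(t)$. Then $G_t=\int\chi\,dB$ is standard Gaussian and independent of $m_t$. By the definition of $\mathcal A$ and by (C.2),
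$$\mathcal A\ge\mathbb Ef(sm_t+\sqrt r\,G_t)-\frac s2a(t)\ge\zeta+\frac s2a(t)+\sqrt r\,h(t).\tag{C.4}$$

Put $Y=\mathcal A-\zeta\ge0$. If $Y=0$, then $a$ and $g$ vanish almost everywhere, and we are done. Otherwise let $x=(\sqrt r/Y)\int_0^1h$. From (C.4),
$$h(0)\le Y/\sqrt r,\qquad \frac12\int_0^1a\le\frac{Y(1-x)}s .$$
Where $h>0$ we have $g^2/h=-2h'$, and elsewhere $g=0$ almost everywhere. Two applications of the Cauchy–Schwarz inequality give
$$\int_0^1|g|\le h(0),\qquad\Big(\int_0^1|g|\Big)^2\le\int_{\{h>0\}}\frac{g^2}h\cdot\int_0^1h=2h(0)\int_0^1h .$$
Hence $\int g\le Yy/\sqrt r$, where $y=\min\{1,\sqrt{2x}\}$.

Let $q=\sqrt{1-1/s}$, so that $q\ge1/\sqrt r$. Since $x\ge y^2/2$,
$$\frac1Y\Big(\int g+\frac12\int a\Big)\le qy+(1-q^2)\Big(1-\frac{y^2}2\Big)=1-\frac{(q-y)^2+q^2(1-y^2)}2\le1 .$$
So the right-hand side of (C.3) is at most $\zeta+Y=\mathcal A$. □

**Proof of Theorem 4.5(i).** The condition $(r-1)(s-1)\ge1$ is equivalent to $1/r+1/s\le1$. Let $U_t$ be the value functions of the game with variance $r$ and strength $s\beta$. They are nonnegative and convex, because expectations, suprema, affine substitutions and partial minimization preserve convexity.

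Apply Lemma C.1 to $f=\beta U_{t+1}(z+\cdot)$. For $u=\pi_t(x)$ we obtain
$$c_t(x,u)+\rho_\beta U_{t+1}\big(F_t(x,u)\big)\le U_t(x)+\varepsilon .$$
The supermartingale argument following (A.3) gives $\Lambda_\beta(\pi)\le J^{(r)}_{s\beta}+\varepsilon$. The bound $J_\beta\le\Lambda^*_\beta$ follows from the Gibbs argument in §A, which also applies to nonnegative value functions. □

**Proof of Theorem 4.5(ii).** Take $d=1$, $T=2$, $F_t=0$, $c_0=0$ and $c_1=f/\beta$. The hypothesis then implies (C.1) for every nonnegative convex $f$ on $\mathbb R$.

The choice $f(x)=x^2/(2s)$ gives
$$r\ge-s\log(1-1/s)\ge1+1/(2s).$$
For $r=s$, the first inequality reads $r\ge e/(e-1)$. For $s\ge4/3$, the second gives $(r-1)(s-1)\ge1/8$.

For $s<4/3$, fix $\theta\in(1,2/s)$ and take $f(x)=k(x-R)_+$ with $k=\theta R$. The expression maximized in (C.1) is at most

- $k\sqrt r\,e^{-(R-1)^2/(2r)}$ for $v\le1$,
- $k\sqrt r\,e^{-R^2/(8r)}-1/(2s)$ for $1\le v\le R/2$,
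- $k\sqrt r+\max\{-R^2/(8s),\ sk^2/2-kR\}$ for $v\ge R/2$.

The last two bounds are negative for large $R$. On the other side, restricting to the event $G\ge k$ gives, for large $R$,
$$\mathbb Ee^{f(G)}\ge1+\tfrac14e^{-(\theta-\theta^2/2)R^2}.$$
Letting $R\to\infty$ in (C.1) forces $\theta-\theta^2/2\ge1/(2r)$. Letting $\theta\uparrow2/s$ gives $r\ge s^2/(4(s-1))$. Therefore $(r-1)(s-1)\ge(2-s)^2/4\ge1/9$. □

## D Proof of the Statistical Threshold

### D.1 Proof of Theorem 4.6(i)

Split the samples into $T$ batches $(w_{t,i})_{i\le n}$. Starting from $\hat U_T=0$, define the empirical game by
$$\hat g_t(z)=\frac1n\sum_i\hat U_{t+1}(z+w_{t,i}),\qquad \hat U_t(x)=\inf_u\sup_v\Big\{c_t(x,u)-\frac{|v|^2}{2\alpha}+\hat g_t\big(F_t(x,u)+v\big)\Big\}.$$
By induction, $\hat U_t$ is finite, nonnegative and $L(T-t)$-Lipschitz.

Put $\ell=LT$ and $\eta=\varepsilon/5$. For an $\ell$-Lipschitz continuation value, a shift with $|v|>2\alpha\ell$ is worse for the adversary than $v=0$. So only the ball of radius $R'=R+2\alpha\ell$ matters, for both $\hat g_t$ and $P\hat U_{t+1}$.

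The function $\hat U_{t+1}$ is independent of batch $t$. By (A.1), for each fixed $z$,
$$\mathbb P\big(|\hat g_t(z)-P\hat U_{t+1}(z)|>\eta/2\big)\le2e^{-n\eta^2/(8\ell^2)} .$$
The ball has an $\eta/(4\ell)$-net with at most $(1+8\ell R'/\eta)^d$ points. Suppose that
$$n\ge\frac{8\ell^2}{\eta^2}\Big[d\log\Big(1+\frac{8\ell R'}\eta\Big)+\log\frac{2T}\delta\Big].$$
By a union bound, with probability at least $1-\delta$ we have $|\hat g_t-P\hat U_{t+1}|\le\eta$ on the ball for all $t$.

On this event, $|\hat U_t-\mathcal G^c_t\hat U_{t+1}|\le\eta$ everywhere. Thus $U_t=\hat U_t+(T-t)\eta$ is valid for $c$, and $U_0(x_0)/T\le J_\alpha+2\eta$.

Let $\hat\pi$ minimize $c_t(x,u)+\hat g_t(F_t(x,u))$ within $\eta$. It satisfies (3.3) with tolerance $3\eta$. Corollary 4.2 with $M=1$ now gives
$$\Lambda_\beta(\hat\pi)\le\Lambda^*_{\kappa\alpha}+\frac{\beta L^2}{2(1-\beta/\alpha)}+5\eta ,$$
which is the claim. □

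### D.2 Proof of Theorem 4.6(ii)

**Two noise laws.** Let $h(x)=x^2/2$ for $|x|\le\beta$, and $h(x)=\beta|x|-\beta^2/2$ otherwise. Let $\mu^0=N(0,1/\kappa)$, and let $\mu^1$ have density proportional to $\exp(-x^2/2-(\kappa-1)h(x))$. Both laws are symmetric and lie in $\mathcal C_\kappa$.

By (A.1), each has $\mathbb E|w|\le1$ and $\mathbb P(|w|>\beta)\le2e^{-\beta^2/2}$. Their conditional laws on $[-\beta,\beta]$ agree, so
$$d_{\rm TV}(\mu^0,\mu^1)\le2e^{-\beta^2/2}.\tag{D.1}$$
Since $h$ is $\beta$-Lipschitz, we also have
$$D_{\rm KL}(\mu^1_v\|\mu^1)\le v^2/2+\kappa\beta|v| .\tag{D.2}$$

**The system.** Let $T\ge2$, and set
$$R=\kappa\beta T^2,\qquad S=\sum_{j<T}j^2,\qquad \sigma=\Big(1+\frac{\kappa'}\kappa\Big)\frac{\beta S}4,\qquad \Gamma=\Big(1-\frac{\kappa'}\kappa\Big)\frac{\beta S}4 .$$
At time $0$, the action *Risky* has $F_0=0$ and cost $0$. The action *Safe* has $F_0=-R$ and cost $\sigma$. Afterwards there is one action, with $F_t(x)=\mathrm{clip}_R(x)$ and $c_t(x)=x_+$. The total cost is $(T-1-t)$-Lipschitz in $w_t$, and hence $\sqrt S$-Lipschitz in the whole noise sequence.

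*Risky under $\mu^0$.* The expected total cost is at most $T^2$. Gaussian concentration gives
$$T\Lambda_{\kappa'\beta}\le T^2+\frac{\kappa'\beta S}{2\kappa}=\sigma-\Gamma+T^2 .\tag{D.3}$$

*Risky under $\mu^1$.* Shift $w_t$ by $\beta(T-1-t)$. Without noise, the shifted path is never clipped and costs $\beta S$. The noise changes this by at most $T^2$ in expectation. The Gibbs inequality and (D.2) give
$$T\Lambda_\beta\ge\frac{\beta S}2-2\kappa\beta T^2=\sigma+\Gamma-2\kappa\beta T^2 .\tag{D.4}$$

*Safe under $\mu^1$.* The cost after time $0$ is at most $T(\sum_t|w_t|-R)_+$. Let $\theta=\kappa'\beta T$, so that $\theta\ge2$ and $R\ge\theta T$. By (A.1),
$$\mathbb Ee^{\theta(\sum_t|w_t|-R)_+}\le1+2^Te^{T\theta^2/2-\theta R}\le2 .$$
Hence
$$T\Lambda_{\kappa'\beta}\le\sigma+1 .\tag{D.5}$$

**The test.** Since $S$ is of order $T^3$, we can choose $T$, depending only on $\kappa,\kappa',K$, such that
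$$\Gamma>2\kappa\beta T^2+K\beta T+2\qquad\text{for all }\beta\ge1 .$$

Suppose a policy chooses *Safe* with probability at least $1/2$. Then $T\Lambda_\beta\ge\sigma-1$, so by (D.3) it fails the requirement under $\mu^0$.

Any other policy chooses *Risky* with probability above $1/2$. Under $\mu^1$, its value of $T\Lambda_\beta$ is at least the right-hand side of (D.4) minus one. By (D.5), it fails the requirement under $\mu^1$.

A successful learner therefore distinguishes $\mu^0$ from $\mu^1$ with both error probabilities at most $1/3$. If it uses $n$ samples, (D.1) forces $2ne^{-\beta^2/2}\ge1/3$. □
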